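\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}

\declaretheorem[name=Theorem]{Theorem}
\declaretheorem[name=Lemma,sibling=Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{A Square-Root Law for Kernel Learning with Split Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two parties see different features of the same examples and want to predict as well as a kernel method that sees all of them. We determine how much they must communicate when the kernel is a product of two local kernels, as the Gaussian kernel is. Random features and sketches use about $d$ numbers per example, where $d$ is the effective dimension. We match the regret bound of centralized kernel regression, up to a constant factor, with $\tilde O(\sqrt d)$ bits per example, and we show that the square root is optimal. For Lipschitz losses and $b$ bits per round the minimax regret is $\Theta(\sqrt T+T/b)$, while one-way protocols suffer $\Omega(\sqrt T+T/\sqrt b)$. The reason is that a very short exchange of sketches turns any joint predictor, up to a second-order error, into a sum of two predictors that can be evaluated locally.
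\end{abstract}

\section{Online Learning with Split Features}\label{sec:intro}

We study online prediction when nobody sees the whole example, a setting known as collaborative prediction \citep{collina} or vertical federated learning \citep{gu}. In round $t=1,\dots,T$, Alice receives a vector $x_t$ and Bob receives a vector $y_t$, each in the unit ball of a Hilbert space. They exchange messages, Bob makes a prediction $\hat z_t\in\R$, and both then see a convex loss $\ell_t$. Collina et al.\ \citep{collina} showed that communication independent of the dimension suffices under a weak learning condition: whenever a joint predictor beats the best constant, some predictor that uses only one party's features must do so too. This holds for additive benchmarks such as norm-bounded linear functions. It fails for the simplest interaction, the product of two independent signs.

Our benchmark contains all interactions between the two feature vectors. The regret against a matrix $U$ is
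\[
R_T(U):=\sum_{t=1}^T \ell_t(\hat z_t)-\ell_t(x_t^\top Uy_t),
\]
and we measure $U$ in the Frobenius norm. If $x_t$ and $y_t$ are the feature maps of two kernels, this is the reproducing kernel Hilbert space of their product. For example, the Gaussian kernel is such a product however its coordinates are divided between the parties.

Let $K$ be the kernel matrix of the sequence and $d_\lambda=\tr K(K+\lambda I)^{-1}$ its effective dimension. For the square loss, a learner with access to both feature vectors can guarantee \citep{gammerman,jezequel}
\begin{align}
R_T(U)\le \lambda\|U\|^2+\log\det(I+K/\lambda),\label{eqn:central}
\end{align}
and the last term is $O(d_\lambda\log T)$ for $\lambda\ge1$. The usual way to imitate this learner is to compress the features, by random features \citep{rahimi} or by sketches of the tensor product \citep{pham}. Random features were applied to vertically partitioned data in \citep{gu}. The best guarantees for such compressions use $\tilde O(d_\lambda)$ numbers per example \citep{bach,avron,rudi,ahle}. This looks like a natural limit, since $d_\lambda$ is roughly the rank needed to approximate $K$. To our knowledge, whether it is also the limit for communication was not known.

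We show that it is not. Our main result attains (\ref{eqn:central}) up to a constant factor with $\tilde O(\sqrt{d_\lambda})$ bits per round. With matching lower bounds, we obtain the following minimax regrets against $\|U\|\le1$ for $b\ge 1$ bits per round.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Loss & One-way protocols & All protocols\\\hline
Convex Lipschitz & $\Omega(\sqrt T+T/\sqrt b)$ & $\Theta(\sqrt T+T/b)$\\
Square & $\Omega(\sqrt T+T/b)$ & $\Theta(\sqrt T+T/b^2)$\\
Square, $d_\lambda\le (T/\lambda)^\gamma$ & $\Omega(T^{\gamma/(1+\gamma)}+Tb^{-1/\gamma})$ & $\tilde\Theta(T^{\gamma/(1+\gamma)}+Tb^{-2/\gamma})$
\end{tabular}
\end{center}
The middle column applies to every method in which Alice compresses her features and sends them to a learner that does not reply. So the quadratic saving cannot come from a better choice of features. It comes from letting each party evaluate one part of the predictor, using its own features exactly and only a rough sketch of the other's.

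We begin with a simple protocol that is optimal in the worst case (Section \ref{sec:add}). We then iterate its approximation step to adapt to the effective dimension (Section \ref{sec:dimension}) and derive the main result (Section \ref{sec:fast}). The lower bounds come next (Section \ref{sec:lower}), followed by an extension to any number of parties (Section \ref{sec:many}).

\subsection{Definitions and Notation}
The sequence $(x_t,y_t,\ell_t)_{t\le T}$ is arbitrary but fixed before the protocol tosses its coins, and $T\ge2$ is known. Protocols may be interactive and may use public coins. A protocol has \emph{cost} $b$ if it sends at most $bT$ bits in expectation on every sequence under consideration. It is \emph{one-way} if only Alice speaks. The square loss is $\ell_t(p)=(p-z_t)^2$ with $|z_t|\le1$.

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|v\|_H^2=v^\top Hv$, and $x\otimes y=xy^\top$. Thus $K_{st}=\langle x_s,x_t\rangle\langle y_s,y_t\rangle$. A sequence has \emph{capacity} $\gamma\in(0,1]$ if $d_\lambda\le(T/\lambda)^\gamma$ for all $\lambda>0$ \citep{caponnetto}. Since $\tr K\le T$, every sequence has capacity $1$. Constants in statements about capacity may depend on $\gamma$, and tildes hide powers of $\log T$.

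A \emph{sketch} with $k$ rows is a matrix with independent $N(0,1/k)$ entries. In the proofs we restrict each space to the span of its $T$ feature vectors, so all dimensions are finite. The protocols only need kernel evaluations: a party can run Gram--Schmidt on the vectors it must sketch, and draw an independent Gaussian image for each new direction. They use polynomially many arithmetic operations.

\section{Adding Local Predictions}\label{sec:add}
Suppose each party sends a short message from which one could form independent unbiased estimates $\tilde x$ and $\tilde y$, with variance about $1/k$ in every direction. The estimate $\tilde x^\top U\tilde y$ has error of order $1/\sqrt k$, which is the rate of random features. But Alice knows $x$ exactly and Bob knows $y$ exactly, and
\begin{align}
x^\top Uy=\underbrace{x^\top U\tilde y}_{\text{Alice}}+\underbrace{\tilde x^\top Uy-\tilde x^\top U\tilde y}_{\text{Bob}}+(\tilde x-x)^\top U(\tilde y-y).\label{eqn:identity}
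\end{align}
The last term is a product of two errors and has size $1/k$. This cancellation is familiar from the Hoeffding decomposition \citep{hoeffding} and from doubly robust estimation \citep{robins}. The closest use we know of is the debiasing protocol of Gopalan et al.\ \citep{gopalan}, which estimates the mean of a known function under a product distribution with communication proportional to $1/\epsilon$ instead of $1/\epsilon^2$.

Here $U$ is unknown, but the parties have no need to agree on it. As observed by Cutkosky \citep[Theorem 1]{cutkosky}, when the iterates of two online linear learners are added, the regret is at most the sum of their regrets against any two pieces of the comparator. So each party can learn its own piece of (\ref{eqn:identity}). Algorithm \ref{alg:add} does this with gradient descent \citep{zinkevich}, using the signs of random projections \citep{charikar} as messages. In this section we assume $\|x_t\|=\|y_t\|=1$. This can be arranged by appending one coordinate to each vector and padding $U$ with zeros.

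\begin{algorithm}[ht]
\caption{Sketch and Add}\label{alg:add}
\begin{algorithmic}
\STATE {\bfseries Input:} Integer $k\ge1$. Set $n=\min(T,k^4)$ and $\eta=1/\sqrt n$.
\STATE Alice and Bob draw independent sketches $S$ and $S'$ with $k$ rows.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE If $n$ divides $t-1$, reset the local weights $\theta^A$ and $\theta^B$ to $0$.
\STATE Exchange $s_t=\sign(Sx_t)/\sqrt k$ and $s'_t=\sign(S'y_t)/\sqrt k$.
\STATE Alice sets $\phi^A_t=x_t\otimes s'_t$. Bob sets $\phi^B_t=(s_t\otimes y_t,\ s_t\otimes s'_t)$.
\STATE Alice sends $\langle\theta^A,\phi^A_t\rangle$, rounded to the nearest multiple of $\eta$.
\STATE Bob adds $\langle\theta^B,\phi^B_t\rangle$ and predicts the sum $\hat z_t$.
\STATE Bob sends a random sign $g_t$ whose mean is a subgradient of $\ell_t$ at $\hat z_t$.
\STATE Update $\theta^A\leftarrow\theta^A-\eta g_t\phi^A_t$ and $\theta^B\leftarrow\theta^B-\eta g_t\phi^B_t$.
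\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:add}
Suppose each $\ell_t$ is convex and $1$-Lipschitz. Algorithm \ref{alg:add} sends $O(k)$ bits in every round, and for all $U$,
\[
\E R_T(U)\le(6\|U\|^2+2)\left(\sqrt T+\frac T{k^2}\right)+\frac{2\|U\|T}{k}.
\]
If the derivatives of the losses are $\beta$-Lipschitz, the last term may be replaced by $2\beta\|U\|^2T/k^2$.
\end{Theorem}
\begin{proof}
Alice's scalar has magnitude at most $\sqrt n$, so after rounding it takes at most $2k^4+1$ values. This gives the bound on communication.

Let $c=\sqrt{\pi/2}$, $\tilde x_t=cS^\top s_t$ and $\tilde y_t=cS'^\top s'_t$. The vector $\tilde x_t$ is an average of $k$ independent copies of $c\,\xi\sign\langle\xi,x_t\rangle$ with $\xi$ standard Gaussian. Its mean is therefore $x_t$ and its covariance is at most $(c^2/k)I$. The same holds for $\tilde y_t$. By independence, $\rho_t=(\tilde x_t-x_t)^\top U(\tilde y_t-y_t)$ satisfies $\E\rho_t=0$ and $\E\rho_t^2\le c^4\|U\|^2/k^2$. Define
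\[
u^A=cUS'^\top,\qquad u^B=(cSU,\ -c^2SUS'^\top),\qquad u=(u^A,u^B).
\]
Then $\E\|u\|^2=(2c^2+c^4)\|U\|^2\le6\|U\|^2$, and (\ref{eqn:identity}) says that
\[
u_t:=\langle u^A,\phi^A_t\rangle+\langle u^B,\phi^B_t\rangle=x_t^\top Uy_t-\rho_t.
\]
Between two resets, Alice's updates give $\sum_t g_t\langle\theta^A-u^A,\phi^A_t\rangle\le\frac{\|u^A\|^2}{2\eta}+\frac\eta2\sum_t\|\phi^A_t\|^2$, and likewise for Bob. There are at most $2T/n$ resets, $\|\phi^A_t\|^2+\|\phi^B_t\|^2=3$, and rounding moves each prediction by at most $\eta/2$. Adding the two bounds,
\[
\sum_{t=1}^Tg_t(\hat z_t-u_t)\le(\|u\|^2+2)\frac T{\sqrt n}.
\]
By convexity, the expectation of the left side is at least $\E\sum_t\ell_t(\hat z_t)-\ell_t(u_t)$. Finally, $\E\ell_t(u_t)-\ell_t(x_t^\top Uy_t)$ is at most $\E|\rho_t|\le2\|U\|/k$. In the smooth case it is at most $\frac\beta2\E\rho_t^2\le 2\beta\|U\|^2/k^2$, because $\E\rho_t=0$.
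\end{proof}

Taking $k$ proportional to $b$ gives the upper bound in the first row of the table. (If $b$ is too small for $k=1$, predict $0$.) For the second row, extend the square loss linearly outside $[-1,1]$. The extension is $4$-Lipschitz with a $2$-Lipschitz derivative, and it bounds the square loss of the prediction clipped to $[-1,1]$. So we run Algorithm \ref{alg:add} on one quarter of the extension and clip its output.

\section{Effective Dimension}\label{sec:dimension}
So far we have used only the size of each error $\rho_t$. With linear sketches, the errors on different examples are also correlated in a useful way: their covariance is dominated by $K/k^2$. When $k^2$ exceeds a multiple of $d_\lambda$, the error vector is then close to the predictions of a \emph{smaller} matrix, which can be approximated in turn.

We will use two standard facts about a sketch $S$ with $k$ rows. For fixed matrices $M$ and $V$,
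\begin{align}
\E\langle M,S^\top S-I\rangle^2\le\frac2k\|M\|^2,\qquad \E\|SV\|^4\le\Big(1+\frac2k\Big)\|V\|^4.\label{eqn:wishart}
\end{align}
The first holds because $\xi^\top M\xi$ has variance at most $2\|M\|^2$ for standard Gaussian $\xi$. The second follows by taking $M=VV^\top$.

Let $S,S'$ be sketches with $k$ rows and $\Gamma,\Gamma'$ sketches with $k^2$ rows, all independent. The last two act on matrices viewed as vectors, and serve only to make the local features low-dimensional. Define two vectors in $\R^{3k^2}$:
\begin{align*}
\chi_t&=\big(\Gamma(x_t\otimes S'y_t),\ \ \Gamma'(Sx_t\otimes y_t),\ \ Sx_t\otimes S'y_t\big),\\
\theta(U)&=\big(\Gamma(US'^\top),\ \ \Gamma'(SU),\ \ -SUS'^\top\big).
\end{align*}
Once the $2k$ numbers $Sx_t$ and $S'y_t$ have been exchanged, Alice can compute the first block of $\chi_t$ and Bob the other two.

\begin{Lemma}\label{lem:cov}
Let $k\ge4$, fix $U$, and define $\rho\in\R^T$ by $\rho_t=x_t^\top Uy_t-\langle\theta(U),\chi_t\rangle$. Then
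\[
\E\rho=0,\qquad\E\rho\rho^\top\preceq\frac{10\|U\|^2}{k^2}K,\qquad\E\|\theta(U)\|^2=3\|U\|^2,\qquad\E\langle\chi_s,\chi_t\rangle=3K_{st}.
\]
\end{Lemma}
\begin{proof}
The last two claims hold because sketches preserve inner products in expectation. For the others, fix $a\in\R^T$ and let $G=\sum_ta_tx_t\otimes y_t$, so that $\|G\|^2=a^\top Ka$. Write $F=S^\top S-I$ and $F'=S'^\top S'-I$. Identity (\ref{eqn:identity}) with $\tilde x=S^\top Sx$ and $\tilde y=S'^\top S'y$ gives
\[
\langle a,\rho\rangle=\langle U,FGF'\rangle-\langle US'^\top,(\Gamma^\top\Gamma-I)(GS'^\top)\rangle-\langle SU,(\Gamma'^\top\Gamma'-I)(SG)\rangle.
\]
The three terms have mean zero and are uncorrelated. The first equals $\sum F_{ij}F'_{pq}U_{iq}G_{jp}$. By (\ref{eqn:wishart}), $F$ and $F'$ are independent random vectors with covariance at most $(2/k)I$, so this term has variance at most $4\|U\|^2\|G\|^2/k^2$. By (\ref{eqn:wishart}) and Cauchy--Schwarz, the second has variance at most
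\[
\frac2{k^2}\E\big[\|US'^\top\|^2\|GS'^\top\|^2\big]\le\frac2{k^2}\Big(1+\frac2k\Big)\|U\|^2\|G\|^2\le\frac3{k^2}\|U\|^2\|G\|^2.
\]
The third is bounded in the same way.
\end{proof}

Now take $L=\lceil\log_4T\rceil$ independent copies $(\chi^{(j)},\theta^{(j)})$ of this construction and concatenate them:
\begin{align}
\psi_t=\big(2^{-j/2}\chi_t^{(j)}\big)_{j=0}^{L-1}\in\R^D,\qquad D=3k^2L.\label{eqn:psi}
\end{align}
After an exchange of $2kL$ numbers, each coordinate of $\psi_t$ is known to one of the parties. Let $\Psi$ be the matrix with rows $\psi_t$.

\begin{Theorem}\label{thm:approx}
Let $\lambda\ge1$, $d\ge\max(1,d_\lambda)$ and $k=\lceil7\sqrt d\rceil$. Then $\E\Psi\Psi^\top\preceq6K$. Moreover, for every $U$ there is a vector $u\in\R^D$, depending on the sketches, such that the errors $\varepsilon_t=x_t^\top Uy_t-\langle u,\psi_t\rangle$ satisfy
\[
\E\varepsilon=0,\qquad\E\|\varepsilon\|^2\le4\lambda\|U\|^2,\qquad\E\|u\|^2\le6\|U\|^2.
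\]
\end{Theorem}

The vector $\psi_t$ still has more than $d$ coordinates, so this does not contradict the rank needed to approximate $K$. The saving is that these coordinates are produced from only $\tilde O(\sqrt d)$ communicated numbers. The proof corrects the residual with a fresh sketch at each step, in the manner of Gross's golfing scheme \citep{gross}. The corrections occur only in the analysis.

\begin{proof}
The first claim follows from Lemma \ref{lem:cov} and $\sum_j2^{-j}\le2$. Let $\Phi$ be the linear map $V\mapsto(x_t^\top Vy_t)_{t\le T}$, so that $\Phi\Phi^\top=K$. Starting from $U_0=U$, define
\[
\rho^{(j)}=\Phi U_j-\big(\langle\theta^{(j)}(U_j),\chi^{(j)}_t\rangle\big)_{t\le T},\qquad\alpha_j=(K+\lambda I)^{-1}\rho^{(j)},\qquad U_{j+1}=\Phi^\top\alpha_j.
\]
That is, $U_{j+1}$ is the ridge regression fit to the residual $\rho^{(j)}$. We have
\[
\rho^{(j)}=\Phi U_{j+1}+\lambda\alpha_j,\qquad\|U_{j+1}\|^2+\lambda\|\alpha_j\|^2=\rho^{(j)\top}(K+\lambda I)^{-1}\rho^{(j)}.
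\]
The matrix $U_j$ is independent of the sketches in copy $j$. Applying Lemma \ref{lem:cov} conditionally on $U_j$,
\[
\E\big[\|U_{j+1}\|^2+\lambda\|\alpha_j\|^2\big]\le\frac{10d_\lambda}{k^2}\E\|U_j\|^2\le\frac14\E\|U_j\|^2.
\]
Hence $\E\|U_j\|^2\le4^{-j}\|U\|^2$ and $\E\|\lambda\alpha_j\|^2\le4^{-j-1}\lambda\|U\|^2$.

Set $u=(2^{j/2}\theta^{(j)}(U_j))_{j<L}$. Then $\E\|u\|^2\le3\sum_j2^j4^{-j}\|U\|^2\le6\|U\|^2$. The residuals telescope to
\[
\varepsilon=\sum_{j<L}\lambda\alpha_j+\Phi U_L.
\]
Each term is a fixed linear function of some $\rho^{(j)}$, and so has mean zero. Since $\|\Phi V\|^2\le T\|V\|^2$, Minkowski's inequality gives
\[
\sqrt{\E\|\varepsilon\|^2}\le\sqrt\lambda\|U\|\sum_{j\ge0}2^{-j-1}+\sqrt T\,2^{-L}\|U\|\le2\sqrt\lambda\|U\|.\qedhere
\]
\end{proof}

\section{Fast Rates}\label{sec:fast}
Theorem \ref{thm:approx} leaves a linear regression problem whose $D$ coordinates are divided between the parties. To reach (\ref{eqn:central}) we need a second-order method, but a Newton step in every round would cost $D$ numbers per round.

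We again add two learners. The slow one is an online Newton method \citep{hazan} that moves only at the end of a block of at most $\lceil\sqrt D\rceil$ rounds. Its preconditioner is built by sampling examples according to their leverage, as in \citep{cohen,calandriello}. The fast one is gradient descent on a sketch of the current block, which is cheap because the block spans few dimensions. The slow learner loses by waiting exactly when the gradients of a block line up, and in that case the fast learner gains at least as much.

In Algorithm \ref{alg:regress}, both parties know $\theta$, $H$, $w$ and the public matrix $\Omega$. To \emph{form} a known linear function of $\psi_t$, each party sends the rounded contribution of its own coordinates, so that the total error has norm at most $\delta$. To \emph{open} a block, they set $w=0$ and let $\Omega$ be twice a fresh sketch with $O(\sqrt D+\log T)$ rows. To \emph{close} it, they exchange $v=\sum_s g_s\psi_s$, summed over its light rounds, and set $\theta\leftarrow\theta-H^{-1}v$.

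\begin{algorithm}[ht]
\caption{Regression with Split Coordinates}\label{alg:regress}
\begin{algorithmic}
\STATE {\bfseries Input:} $\lambda\ge1$. Set $\theta=0$, $H=\lambda I$, $n=\lceil\sqrt D\rceil$ and $\delta=1/(100T)$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Open a block if none is open. Form $q_t\approx\Omega H^{-1/2}\psi_t$.
\IF{$\|q_t\|>1/20$ (a \emph{heavy} round)}
\STATE Predict $0$, close the block, and exchange $\psi_t$.
\STATE Set $\theta\leftarrow\argmin_{\theta'}\|\theta'-\theta\|_H^2+(\langle\theta',\psi_t\rangle-z_t)^2$, then $H\leftarrow H+\psi_t\psi_t^\top$.
\ELSE
\STATE (A \emph{light} round.) Form $p_t\approx\langle\theta,\psi_t\rangle+\langle w,q_t\rangle$ and predict $p_t$ clipped to $[-1,1]$.
\STATE Let $g_t$ be the multiple of $\delta$ nearest to $p_t-z_t$, and set $w\leftarrow w-g_tq_t$.
\STATE Toss a public coin with probability of heads $\pi_t=\|q_t\|^2+1/T$.
\STATE Close the block on heads, or if it has $n$ rounds, or if its $\sum_s\|q_s\|$ is at least $1/20$, or if $t=T$.
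\STATE On heads, then exchange $\psi_t$ and set $H\leftarrow H+\psi_t\psi_t^\top/(4\pi_t)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{restatable}{Lemma}{lemregress}\label{lem:regress}
Fix an integer $c\ge1$. Let $\psi_1,\dots,\psi_T\in\R^D$ be fixed vectors whose entries are multiples of $T^{-c}$, with $D\le T^c$ and $\|\psi_t\|\le T^c$. Let $\Lambda=\log\det(I+\Psi\Psi^\top/\lambda)$. Algorithm \ref{alg:regress} can be run with $O(\log T)$ bits per transmitted number so that, for every $u$,
\[
\E\sum_{t=1}^T(\hat z_t-z_t)^2\le\sum_{t=1}^T(\langle u,\psi_t\rangle-z_t)^2+\lambda\|u\|^2+O(1+\Lambda).
\]
It sends $O(\sqrt D+\log T+D\sqrt{(1+\Lambda)/T})$ numbers per round on average in expectation, and never more than $O(D+\log T)$ in a round.
\end{restatable}

The proof is in Appendix \ref{sec:regress}. Running this protocol on the features (\ref{eqn:psi}) gives our main result.

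\begin{Theorem}\label{thm:main}
For every $\lambda\ge1$ and $1\le d\le\sqrt T$ there is a protocol with the following property. On every sequence of square losses with $d_\lambda\le d$, its cost is $O(\sqrt d\log^{5/2}T)$, and for all $U$,
\[
\E R_T(U)\le O\big(\lambda\|U\|^2+\log\det(I+K/\lambda)+1\big).
\]
\end{Theorem}

The restriction $d\le\sqrt T$ loses nothing on the unit ball, since the choice $\lambda=\sqrt T$ always has $d_\lambda\le\sqrt T$ and regret $O(\sqrt T)$. To get the third row of the table, take $d=\min(T^{\gamma/(1+\gamma)},\ c_0b^2/\log^5T)$ for a small constant $c_0$, and $\lambda=Td^{-1/\gamma}$. (If $d<1$, predict $0$.) The cost is then at most $b$ and the regret is $\tilde O(T^{\gamma/(1+\gamma)}+Tb^{-2/\gamma})$.

\begin{proof}
Take $k=\lceil7\sqrt d\rceil$, so that $D=O(d\log T)$. The parties round their sketches to multiples of $T^{-c}$ before exchanging them, compute their blocks of (\ref{eqn:psi}) from the rounded values, and round the results to the same grid. They run Algorithm \ref{alg:regress} on the resulting vectors $\hat\psi_t$. If a sketch or a party's part of $\hat\psi_t$ has norm above $T^c/2$, that party says so, and they predict $0$ in silence from then on.

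Each block is multilinear in the exchanged vectors, and $\Gamma,\Gamma'$ preserve second moments. So $\E\|\hat\psi_t-\psi_t\|^2\le T^{O(1)-2c}$, where the $O(1)$ does not depend on $c$. Let $\mathcal G$ be the event that no norm is too large and $\|\hat\psi_t-\psi_t\|\le T^{-2}$ for all $t$. By Markov's inequality, $\Pr(\mathcal G)\ge1-1/(TD)$ for a large constant $c$. The complement of $\mathcal G$ therefore adds $O(1)$ to the expected loss and $O(\log T)$ to the cost.

On $\mathcal G$ we have $\hat\Psi\hat\Psi^\top\preceq2\Psi\Psi^\top+2T^{-3}I$. Writing $\hat\Lambda=\log\det(I+\hat\Psi\hat\Psi^\top/\lambda)$, Jensen's inequality and Theorem \ref{thm:approx} give
\[
\E[\mathbf 1_{\mathcal G}\hat\Lambda]\le\log\det(I+12K/\lambda)+1\le12\log\det(I+K/\lambda)+1.
\]
Let $u$ be the vector of Theorem \ref{thm:approx}. On $\mathcal G$, the inequality $(a+a')^2\le(1+\frac1T)a^2+(1+T)a'^2$ gives
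\[
\sum_t(\langle u,\hat\psi_t\rangle-z_t)^2\le\Big(1+\frac1T\Big)\sum_t(\langle u,\psi_t\rangle-z_t)^2+\|u\|^2.
\]
Let $Q=\sum_t(x_t^\top Uy_t-z_t)^2$, so that $Q/T\le2+2\|U\|^2$. Since $\E\varepsilon=0$, the sum on the right has expectation $Q+\E\|\varepsilon\|^2\le Q+4\lambda\|U\|^2$. The regret bound now follows from Lemma \ref{lem:regress}, applied conditionally on the sketches, and $\E\|u\|^2\le6\|U\|^2$.

For the cost, apply $\log(1+a)\le\frac a{1+a}(1+\log(1+a))$ to the eigenvalues of $K/\lambda$ to see that $\log\det(I+K/\lambda)=O(d\log T)$. The expected number of values sent per round is then of order
\[
kL+\sqrt D+\log T+D\sqrt{\frac{d\log T}T}=O(\sqrt d\log^{3/2}T),
\]
using $d\le\sqrt T$. Each value takes $O(\log T)$ bits.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The optimality of the square root has a simple source. Features in $\R^r\times\R^r$ have effective dimension at most $r^2$, and predicting their inner product takes $\Omega(r)$ bits. This is an average-case relative of the Gap-Hamming lower bound \citep{chakrabarti}, and for mean squared error it has a short direct proof.

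\begin{Theorem}\label{thm:lower}
Let $b\ge1$ and $\gamma\in(0,1]$. For every protocol of cost $b$ there are a sequence of square losses with capacity $\gamma$ and a matrix $U$ with $\|U\|\le1$ such that
\[
\E R_T(U)=\Omega\big(T^{\gamma/(1+\gamma)}+Tb^{-2/\gamma}\big).
\]
For the absolute loss $|p-z_t|$ and $\gamma=1$, the same holds with the bound $\Omega(\sqrt T+T/b)$.
\end{Theorem}
\begin{proof}
The terms without $b$ are standard and hold for centralized learners; see Appendix \ref{sec:statistical}. For the others it suffices to bound the regret on a random sequence.

Let $r=\lceil b\rceil$ and $s=r^{1-1/\gamma}\le1$. Draw $X_t$ and $Y_t$ independently and uniformly from $[-1,1]^r$, and put
\[
x_t=\frac{sX_t}{\sqrt r},\qquad y_t=\frac{Y_t}{\sqrt r},\qquad U=\frac I{\sqrt r},\qquad Z_t=\frac{\langle X_t,Y_t\rangle}{\sqrt r},\qquad z_t=x_t^\top Uy_t=r^{-1/\gamma}Z_t.
\]
Then $U$ has zero loss. The matrix $K$ has rank at most $r^2$ and trace at most $s^2T$, so
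\begin{align}
d_\lambda\le\min(r^2,s^2T/\lambda)\le r^{2(1-\gamma)}(s^2T/\lambda)^\gamma=(T/\lambda)^\gamma.\label{eqn:capacity}
\end{align}

Fix $t$, and condition on all coins and all earlier rounds. The messages of round $t$ that precede the prediction now follow a deterministic protocol. Let $\Pi$ be its transcript and $P(\Pi)$ the probability of that transcript. Given $\Pi$, the pair $(X_t,Y_t)$ is uniform on a product set of volume $4^rP(\Pi)$. In particular $X_t$ and $Y_t$ are still independent. Call their covariances $C_X$ and $C_Y$. Bob knows $Y_t$, so given $\Pi$ his mean squared error in estimating $Z_t$ is at least
\[
\frac1r\E[Y_t^\top C_XY_t\mid\Pi]\ge\frac1r\tr(C_XC_Y)\ge(\det C_X\det C_Y)^{1/r}\ge\frac{(4^rP(\Pi))^{2/r}}{(2\pi e)^2}.
\]
The second step is the AM--GM inequality. The third holds because the Gaussian has the largest differential entropy among distributions with a given covariance.

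The entropy of $\Pi$ is at most its expected length. If $b_t$ is the expected number of bits in round $t$, Jensen's inequality gives $\E P(\Pi)^{2/r}\ge4^{-b_t/r}$. The $b_t$ average at most $r$. By Jensen's inequality again, for a uniformly random round $t$, any estimate of $Z_t$ available to Bob has mean squared error at least $(\pi e)^{-2}$. So the square-loss regret is at least $(\pi e)^{-2}Tr^{-2/\gamma}$.

For the absolute loss, Bob's best estimate of $Z_t$ is its conditional median $M_t$. We have $\E Z_t^4\le3$ and $\E M_t^4\le2\E Z_t^4$, so $W=Z_t-M_t$ satisfies $\E W^4\le72$. With $t$ uniformly random, H\"older's inequality gives $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge(\pi e)^{-3}/9$. The regret is therefore $\Omega(T/r)$.
\end{proof}

This argument applies even if both parties know $U$ in advance. Thus, in the minimax sense, learning the predictor takes essentially no more communication than evaluating it. For one-way protocols the situation is different, because Alice may be unable to tell which of her features matter.

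\begin{Theorem}\label{thm:oneway}
For one-way protocols, the terms $Tb^{-2/\gamma}$ and $T/b$ in Theorem \ref{thm:lower} may be replaced by $Tb^{-1/\gamma}$ and $T/\sqrt b$.
\end{Theorem}
\begin{proof}
Let $d=\lceil4b\rceil$ and $\Delta=d^{-1/(2\gamma)}$. Draw $J\in\{1,\dots,d\}$, $X_t\in\{\pm1\}^d$ and $y_t\in\{\pm1\}$ uniformly and independently. Put $x_t=\Delta X_t$, let $U$ be the $J$th basis vector, and set $z_t=\Delta X_{t,J}y_t$. The matrix $K$ has rank at most $d$ and trace $d^{1-1/\gamma}T$, so the capacity is $\gamma$ as in (\ref{eqn:capacity}).

Let $V_t$ consist of all coins and all earlier $X_s$ and $z_s$, and let $\Pi_t$ be Alice's message in round $t$ before the prediction. The signs $y_s$ make the labels independent of $(J,X_1,\dots,X_T)$. So $J$ is independent of $(V_t,X_t,\Pi_t)$. Bob's information is a function of $(V_t,\Pi_t,J,y_t)$, and given these the mean of $X_{t,J}$ is $\mu_J$, where $\mu_j=\E[X_{t,j}\mid V_t,\Pi_t]$. By Pinsker's inequality and the independence of the coordinates,
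\[
\sum_j\E\mu_j^2\le2\sum_jI(X_{t,j};\Pi_t\mid V_t)\le2I(X_t;\Pi_t\mid V_t)\le2b_t\ln2.
\]
For a uniformly random round this gives $\E\mu_J^2\le1/2$. The square loss is at least $\Delta^2(1-\E\mu_J^2)$ in expectation and the absolute loss is at least $\Delta(1-\E|\mu_J|)$, while $U$ has zero loss.
\end{proof}

\section{More Than Two Parties}\label{sec:many}
Now let $m$ parties hold vectors $x_t^1,\dots,x_t^m$ in unit balls and communicate by broadcast. The benchmark predicts $\langle U,x_t^1\otimes\dots\otimes x_t^m\rangle$ for a tensor $U$, and $K$ is the entrywise product of the $m$ kernel matrices. Each party can cancel the first-order error of its own sketch, so the exponent does not deteriorate with $m$.

\begin{Theorem}\label{thm:many}
For $2\le m\le T$, Theorem \ref{thm:main} holds for $m$ parties, with the cost and the regret multiplied by $m^{O(1)}$.
\end{Theorem}
\begin{proof}
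Party $i$ broadcasts $S_ix_t^i$, where $S_i$ is an independent sketch with $k\ge2m$ rows. Let $A_0=S_1\otimes\dots\otimes S_m$, and let $A_i$ be the same product with $S_i$ replaced by the identity. With independent sketches $\Gamma_0,\dots,\Gamma_m$ of $k^2$ rows, define
\[
\chi_t=\big(\Gamma_iA_i(x_t^1\otimes\dots\otimes x_t^m)\big)_{i=0}^m,\qquad\theta(U)=\big(\kappa_i\Gamma_iA_iU\big)_{i=0}^m,
\]
where $\kappa_0=1-m$ and $\kappa_i=1$ otherwise. Party $i$ can compute block $i$, and anyone can compute block $0$. We have $\E\langle\chi_s,\chi_t\rangle=(m+1)K_{st}$ and $\E\|\theta(U)\|^2\le m^2\|U\|^2$.

For $J\subseteq\{1,\dots,m\}$, let $F_J$ be the tensor product with factors $S_j^\top S_j-I$ for $j\in J$ and the identity elsewhere. Expanding the products,
\[
\sum_{i=0}^m\kappa_iA_i^\top A_i=\sum_J(1-|J|)F_J=I-\sum_{|J|\ge2}(|J|-1)F_J.
\]
Define $\rho$, $a$ and $G$ as in Lemma \ref{lem:cov}. For nonempty $J$ the variables $\langle U,F_JG\rangle$ have mean zero and are uncorrelated. Each is a multilinear form in the $|J|$ factors, whose coefficients are a contraction of $U$ with $G$. By (\ref{eqn:wishart}) its variance is at most $(2/k)^{|J|}\|U\|^2\|G\|^2$. Bounding the errors of the $\Gamma_i$ as before, we get
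\[
\frac{\E\langle a,\rho\rangle^2}{\|U\|^2\|G\|^2}\le\sum_{j\ge2}\frac{(j-1)^2}{j!}\Big(\frac{2m}k\Big)^j+\frac{2m^2}{k^2}\Big(1+\frac2k\Big)^m\le\frac{4(e-1)m^2+2em^2}{k^2}\le\frac{13m^2}{k^2}.
\]
With $k=\lceil8m\sqrt d\rceil$, the contraction factor in the proof of Theorem \ref{thm:approx} is again at most $1/4$. That proof gives $\E\varepsilon=0$, $\E\|\varepsilon\|^2\le4\lambda\|U\|^2$, $\E\|u\|^2\le2m^2\|U\|^2$ and $\E\Psi\Psi^\top\preceq2(m+1)K$, in dimension $D=O(m^3d\log T)$. Algorithm \ref{alg:regress} now forms each linear function from $m$ contributions, and the proof of Theorem \ref{thm:main} applies with these bounds.
\end{proof}

\section{Conclusion}
For product kernels, the communication needed to match centralized learning is the square root of the effective dimension, up to logarithmic factors. Without a capacity assumption we found the tradeoff between bits and regret up to constants, for both Lipschitz and square losses. In each case a short exchange makes an interaction nearly additive, and the two parts are then evaluated where the features are. Three limitations remain. Our guarantees are for sequences fixed in advance. Theorem \ref{thm:main} takes a bound on the effective dimension as input and controls communication only on average. Finally, we have not determined the best dependence on the number of parties.

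\appendix

\section{Proof of Lemma \ref{lem:regress}}\label{sec:regress}
\lemregress*
\begin{proof}
We first analyze the protocol with no limit on the size of the transmitted numbers, and impose the limit at the end.

\paragraph{The sketches.} Write $a_t=H^{-1/2}\psi_t$, with $H$ as it stands at the start of round $t$. It is constant within a block. Call the sketch of a block that opens in round $t$ \emph{good} if
\begin{align}
\sqrt2\,\|a\|\le\|\Omega a\|\le3\|a\|\label{eqn:embed}
\end{align}
for all $a$ in the span of the vectors $H^{-1/2}\psi_s$ with $t\le s<t+n$. This subspace is determined before $\Omega$ is drawn. The singular values of an $N\times n$ standard Gaussian matrix with $N\ge n$ lie within $\sqrt n+h$ of $\sqrt N$ with probability at least $1-2e^{-h^2/2}$ \citep{davidson}. So with $O(n+\log T)$ rows, all sketches are good with probability at least $1-T^{-c-1}$.

Let $\tau$ be the first round that opens a block with a bad sketch, or $T+1$ if there is none. Rounds $t\ge\tau$ add $O(1)$ to the expected loss and to the expected number of values sent per round. The earlier rounds form complete blocks, and the event $t<\tau$ is determined before the coin of round $t$. From now on we consider only these rounds.

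\paragraph{The regret.} Fix $u$, and let $u_t=\langle u,\psi_t\rangle$ and $r_t=(\hat z_t-z_t)^2-(u_t-z_t)^2$. We track the potential $P=\|\theta-u\|_H^2$, which starts at $\lambda\|u\|^2$. On light rounds let $e_t=|p_t-\hat z_t|$, so that $|g_t|\le3+e_t$. On heavy rounds set $e_t=0$ and $\pi_t=1$.

On a heavy round, the new $\theta$ minimizes a nonnegative quadratic whose quadratic part is given by the new $H$. Evaluating this quadratic at $u$ shows that the step increases $P$ by at most $(u_t-z_t)^2$. So this increase plus $r_t$ is at most $z_t^2\le\pi_t$.

On a light round, $(\hat z_t-z_t)^2+e_t^2\le(p_t-z_t)^2$ because $z_t\in[-1,1]$. Therefore
\begin{align}
r_t+e_t^2&\le2(p_t-z_t)(p_t-u_t)-(p_t-u_t)^2\le2g_t(p_t-u_t)-\tfrac34(p_t-u_t)^2+4\delta^2.\label{eqn:round}
\end{align}
Let $B$ be the set of light rounds of a block, and let $w_t=-\sum_{s\in B,s<t}g_sq_s$ be the fast learner's weight in round $t$. Closing the block changes $P$ by
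\[
\Delta_B=-2\sum_{t\in B}g_t\langle\theta-u,\psi_t\rangle+\Big\|\sum_{t\in B}g_ta_t\Big\|^2.
\]
By (\ref{eqn:embed}) and $\|q_t-\Omega a_t\|\le\delta$, the last term is at most $\|\sum_Bg_tq_t\|^2+T\delta^2\sum_Bg_t^2$. The fast learner cancels it, since
\[
2\sum_{t\in B}g_t\langle w_t,q_t\rangle=\sum_{t\in B}g_t^2\|q_t\|^2-\Big\|\sum_{t\in B}g_tq_t\Big\|^2.
\]
Add these two identities, and recall that $p_t$ is within $\delta$ of $\langle\theta,\psi_t\rangle+\langle w_t,q_t\rangle$. Using $2\delta|g_t|\le\delta(1+g_t^2)$ and $T\delta^2\le\delta$,
\begin{align}
\Delta_B+2\sum_{t\in B}g_t(p_t-u_t)\le\sum_{t\in B}\big[g_t^2(\|q_t\|^2+2\delta)+\delta\big]\le\sum_{t\in B}\Big[19\pi_t+\frac{e_t^2}4\Big].\label{eqn:block}
\end{align}
The last step uses $g_t^2\le18+2e_t^2$ and $\|q_t\|^2+2\delta\le\min(\pi_t,1/8)$.

It remains to account for the random updates of $H$. Let $\theta_t^+=\theta-H^{-1}\sum_{s\in B,s\le t}g_s\psi_s$ be the weight that results if the block closes in round $t$. It is determined before the coin is tossed. On heads, the update of $H$ increases $P$ by $\langle\theta_t^+-u,\psi_t\rangle^2/(4\pi_t)$. The conditional expectation of this increase is
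\begin{align}
\tfrac14\langle\theta_t^+-u,\psi_t\rangle^2\le\tfrac12(p_t-u_t)^2+\tfrac12\zeta_t^2,\qquad\text{where }\zeta_t=\langle\theta_t^+,\psi_t\rangle-p_t.\label{eqn:coin}
\end{align}
Put $\sigma_t=\|q_t\|+\delta$, which bounds both $\|q_t\|$ and $\|a_t\|$. The closing rule gives $\sum_B\sigma_s\le1/10+T\delta\le1/8$. With $e_B^2=\sum_Be_s^2$, it follows that
\[
|\zeta_t|\le\delta+2\sigma_t\sum_{s\in B}|g_s|\sigma_s\le\delta+\sigma_t\frac{3+e_B}4\le\sigma_t\frac{7+e_B}4.
\]
Since $\sigma_t^2\le2\pi_t$ and $\sum_B\sigma_t^2\le1/64$, we obtain $\sum_B\zeta_t^2\le13\sum_B\pi_t+e_B^2/4$.

Now sum (\ref{eqn:round}), (\ref{eqn:block}), (\ref{eqn:coin}) and the bounds for heavy rounds. The terms $(p_t-u_t)^2$ have a negative total coefficient and the final potential is nonnegative, so
\begin{align}
\E\sum_{t<\tau}\Big(r_t+\frac{e_t^2}2\Big)\le\lambda\|u\|^2+27\,\E\sum_{t<\tau}\pi_t.\label{eqn:total}
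\end{align}

\paragraph{The sampling probabilities.} By (\ref{eqn:embed}), $\|a_t\|\ge(\|q_t\|-\delta)/3$. So a heavy round increases $\log\det H$ by $\log(1+\|a_t\|^2)=\Omega(1)$. On a light round with $\|q_t\|^2\ge1/T$ we have $\|a_t\|^2\ge\pi_t/20$, so heads increases $\log\det H$ by at least $\log(1+1/80)$. The other light rounds have $\pi_t\le2/T$. Each increment of $H$ has conditional expectation at most $\psi_t\psi_t^\top$. By Jensen's inequality, the expected total increase of $\log\det H$ is therefore at most $\log\det(I+\Psi^\top\Psi/\lambda)=\Lambda$. Hence
\[
\E\sum_{t<\tau}\pi_t=O(1+\Lambda),
\]
and (\ref{eqn:total}) gives the loss bound.

\paragraph{The communication.} Every round takes $O(n+\log T)$ numbers, and every block takes $O(D)$ more. The number of blocks is at most $1+T/n+20\sum_{\text{light}}\|q_t\|$ plus the number of heavy rounds and heads. On light rounds $\|q_t\|\le\sqrt{\pi_t}$, and on all rounds $\pi_t\le\sqrt{\pi_t}$. So the expected number of blocks is at most
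\[
1+\frac Tn+21\,\E\sum_{t<\tau}\sqrt{\pi_t}=O\Big(\frac T{\sqrt D}+\sqrt{T(1+\Lambda)}\Big),
\]
which gives the stated count.

\paragraph{The word length.} Every transmitted number lies on a known grid of spacing $T^{-O(1)}$. In particular, $\psi_t$ and the block sums $v$ are sent exactly. To bound magnitudes, take $u=0$ in (\ref{eqn:total}). Then $r_t\ge-1$, so $\E\sum_{t<\tau}e_t^2\le T^{O(1)}$. By Markov's inequality, with probability $1-O(1/T)$ we have $\tau=T+1$, and all $|p_t|$ and all $\|\Omega\|$ are at most $T^{O(1)}$.

On this event $g_t$, $w$, $v$ and, on light rounds, $\langle\theta,\psi_t\rangle$ and $\langle\theta_t^+,\psi_t\rangle$ are polynomially bounded. The formulas above then bound every increase of $P$ for $u=0$ by $T^{O(1)}$, using $\pi_t\ge1/T$. Since $H\succeq I$, we have $\|\theta\|^2\le P\le T^{O(1)}$. Thus every transmitted number has magnitude at most $T^{c'}$ for a constant $c'$. If a larger number arises, the parties stop communicating and predict $0$ from then on. This adds $O(1)$ to the expected loss.
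\end{proof}

\section{The Centralized Terms in Theorem \ref{thm:lower}}\label{sec:statistical}
For the absolute loss, take $x_t=y_t=1$ and independent uniform signs $z_t$. Any learner has expected loss at least $T$, and the better of $U=\pm1$ has loss $T-|\sum_tz_t|$. The expected regret is $\Omega(\sqrt T)$.

For the square loss, let $d=\lceil T^{\gamma/(1+\gamma)}\rceil$ and $\Delta=d^{-1/(2\gamma)}/4$. Take $y_t=1$, and let $x_t$ cycle through the basis vectors of $\R^d$, scaled to squared norm $d^{1-1/\gamma}$. The capacity is $\gamma$ as in (\ref{eqn:capacity}). Let $U$ have independent uniform entries $\pm1/(4\sqrt d)$, and let $z_t$ be independent signs with means $x_t^\top Uy_t=\pm\Delta$.

Before round $t$, the relevant coordinate has appeared at most $T/d$ times. The Kullback--Leibler divergence between the histories under its two signs is therefore at most $3\Delta^2T/d\le3/16$. By Pinsker's inequality, every guess of that sign is wrong with probability at least $1/4$. The expected regret is thus
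\[
\sum_t\E(\hat z_t-x_t^\top Uy_t)^2\ge\frac{T\Delta^2}4=\Omega\big(T^{\gamma/(1+\gamma)}\big).
\]

\end{document}
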